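\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the limits of modeling stationary processes by Gaussian subordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this article, we study when a stationary time series with standardised marginal distribution $F$ and autocovariance $r$ has a Gaussian subordinated model with marginal $F$ and autocovariance $(C+o(1))r$ at large lags. The model may be any function of an ergodic stationary Gaussian process of finite or countable dimension. We show that the largest $C$ that can be guaranteed for all mixing series is the squared first Hermite coefficient of $F^{-1}\circ\Phi$, which is less than one unless $F$ is normal. The extremal autocovariance is positive, is the same for all $F$, and can be taken to be $o(t^{-\beta})$ for any given $\beta<1/2$. For weakly mixing series, the best constant is the largest variance of a centred normal law dominated by $F$ in convex order. This is zero if $F$ is bounded on one side. For long memory with $H>3/4$ and non-normal $F$, the constant $C=1$ is attainable, but no rate of convergence can be guaranteed.
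\end{abstract}

{\small
\medskip
\noindent
\textbf{AMS 2020 Mathematics Subject Classification:} 60G10, 62M10, 60G15, 37A30

\medskip
\noindent
\textbf{Keywords:}
stationarity, autocovariance function, Gaussian subordinated processes, long memory, convex order, singular spectrum
}

\section{Introduction}
A common way to model a non-Gaussian time series is to write it as $f(X_t)$, where $X$ is a stationary Gaussian process. The function $f$ takes care of the marginal distribution, and $X$ takes care of the dependence. Such models are easy to simulate \cite{papalexiou}, and their limit theory is well developed under both short memory \cite{breuer-major} and long memory \cite{dob-maj}. It is therefore natural to ask what is lost, at the level of marginals and autocovariances, by using only these models.

It has long been known that exact matching can fail. For correlation matrices that are compatible with uniform marginals but not with a Gaussian copula, we refer to \cite{dev-let,gho-hen}. Viitasaari and Ilmonen \cite{vi} proposed to match the autocovariance only at large lags, in the sense that the ratio of the two autocovariances tends to a constant. They prove that the quantile transform $f=F^{-1}\circ\Phi$ achieves this for long-range dependent series \cite[Proposition 3.2]{vi}, and their abstract states asymptotic matching for all weakly stationary series with equal marginals. Counterexamples with finitely many variables do not bear on this proposal, since any finite set of lags may be ignored.

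The closest negative results come from ergodic theory. Lema\'nczyk, Parreau and Roy \cite{lpr} proved that systems whose spectrum is singular to every convolution of two continuous measures are disjoint from ergodic Gaussian systems. Mixing systems of this kind were constructed by Ageev \cite{ageev} and Ryzhikov \cite{ryzhikov}. Together with the chaos expansion, these results give non-Gaussian series whose marginal and autocovariance cannot both be matched \emph{exactly} by a function of an ergodic Gaussian process. They do not settle asymptotic matching, because the asymptotics of the Fourier coefficients do not determine a measure, and to our knowledge they come with no rate of decay. Correlations of order $t^{-1/2+\epsilon}$ were obtained for systems with simple spectrum by Prikhod'ko \cite{prikhodko}.

In this article, we find the best constants in the proposal of \cite{vi}. We allow arbitrary functions of ergodic stationary Gaussian processes of any finite or countable dimension. If $F$ is standardised and $r(t)\to0$, the quantile transform gives the limiting ratio
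$$
\kappa(F)=\Big(\int_0^1F^{-1}(u)\Phi^{-1}(u)\,\d u\Big)^2,
$$
which is $2/\pi$ for random signs. Our main result, Theorem \ref{thm:main}, shows that this cannot be improved. For each $\beta<1/2$ we construct one autocovariance $0<r(t)=o(t^{-\beta})$ that is realised, with every marginal $F$, by a mixing series, and for which no model has a limiting ratio above $\kappa(F)$. Moreover, the only optimal model is the quantile transform of a Gaussian process with autocovariance $r$.

The construction has two further consequences. In the long memory class of \cite{vi}, with $H>3/4$ and $F$ not normal, the ratio can be made to converge to one, but there are series for which it must do so arbitrarily slowly (Theorem \ref{thm:long}). If the autocovariance need not vanish at infinity, the best constant is determined by the convex order (Theorem \ref{thm:convex}). It is zero for Bernoulli, Poisson and exponential marginals, so the general statement in the abstract of \cite{vi} does not hold with any non-zero constant. We also show that the thresholds $\beta=1/2$ and $H=3/4$ cannot be moved, and that for one-dimensional $X$ the obstruction appears under every non-increasing, non-summable bound on $|r|$ (Theorem \ref{thm:scalar}).

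Section \ref{sec:prel} contains the definitions and the positive results. The time series are constructed in Section \ref{sec:constr}, and the theorems are stated and proved in Section \ref{sec:attain}. In Section \ref{sec:disc} we comment on the consequences for modeling and on the cases left open.

\section{Preliminaries}
\label{sec:prel}
Throughout, processes are indexed by $\Z$ and are strictly stationary, and $F$ is a distribution with mean $0$ and variance $1$. Mixing and weak mixing are meant in the sense of ergodic theory. We write $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $0$ in $\T$. The spectral measure $\sigma$ of an autocovariance $r$ is given by $r(t)=\int e(tx)\,\d\sigma(x)$. A measure is continuous if it has no atoms.

\begin{dfn}
An \emph{$F$-model} is a process $Z_t=f(X_t)$ with $Z_0\sim F$, where $X$ is an ergodic centred Gaussian process in $\R^d$, $1\le d\le\infty$, and $f$ is measurable. It is \emph{scalar} if $d=1$. The model \emph{attains} $C\in\R$ for an autocovariance $r$ with $r(0)=1$ if
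$$
r_Z(t)=(C+o(1))\,r(t),\qquad t\to\infty.
$$
If such a model exists, $C$ is \emph{attainable for $(F,r)$}.
\end{dfn}

The case $d=\infty$ includes functionals of the whole Gaussian path. We return to the ergodicity assumption in Remark \ref{rem:ergodic}.

Let $\xi\sim N(0,1)$, $\zeta\sim F$ and $Q=F^{-1}\circ\Phi$. We set $\kappa(F)=(\E[\xi Q(\xi)])^2$ and
$$
\gamma(F)=\max\big\{C\ge0:\ \E g(\sqrt C\xi)\le\E g(\zeta)\text{ for all convex }g\big\}.
$$
We have $\kappa(F)>0$ by \cite[Proposition 4.1]{vi}, and the Cauchy--Schwarz inequality gives $\kappa(F)<1$ unless $F=\Phi$. We use two classical facts. By the Hoeffding--Fr\'echet bound \cite{whitt}, every coupling satisfies $\E[\xi\zeta]\le\sqrt{\kappa(F)}$, with equality only if $\zeta=Q(\xi)$ almost surely. By Strassen's theorem \cite{strassen} and Jensen's inequality, a coupling with $\E[\zeta\mid\xi]=\sqrt C\xi$ exists if and only if $0\le C\le\gamma(F)$.

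\begin{exa}
For the uniform distribution, $\kappa=3/\pi$. For the standardised Bernoulli distribution with parameter $p$, we have $\kappa=\Phi'(\Phi^{-1}(p))^2/(p(1-p))$. This is $2/\pi$ at $p=1/2$ and tends to $0$ as $p\to0$. If $F$ is bounded from above or from below, then $\gamma(F)=0$, as is seen by taking $g(x)=(\pm x-a)_+$ with $a$ large.
\end{exa}

The next proposition collects what can be achieved. Its proof is routine, and the last item is \cite[Proposition 3.2]{vi} with the constant made explicit.

\begin{pro}
\label{pro:positive}
Let $r$ be an autocovariance with $r(0)=1$.
\begin{enumerate}
\item If $r$ has a continuous spectral measure, every $C\in[0,\gamma(F)]$ is attainable.
\item If $r(t)\to0$, every $C\in[0,\kappa(F)]$ is attained by a scalar model.
\item If $\sum_t|r(t)|<\infty$, every $C$ is attained by a scalar model.
\item If $t^\beta r(t)\to c\in(0,\infty)$ for some $\beta>0$, every $C>0$ is attained by a scalar model.
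\end{enumerate}
\end{pro}
\begin{proof}
Recall that a Gaussian process with continuous spectrum is ergodic. For item 1, write Strassen's coupling as $\zeta=f(\xi,W)$ with $W\sim N(0,1)$ independent of $\xi$. Let $(\xi_t)$ be Gaussian with autocovariance $r$, and let $(W_t)$ be an independent Gaussian white noise. Then $f(\xi_t,W_t)$ has autocovariance $Cr(t)$ for $t\ne0$.

For the other items we take $Z_t=Q(X_t)$ with $r_X(0)=1$. The Hermite expansion gives $r_Z=\kappa r_X+O(r_X^2)$, where $\kappa=\kappa(F)$. In item 2, let $r_X(t)=Cr(t)/\kappa$ for $t\neq0$. In item 3, use the same formula for $|t|>T$ and put $r_X(t)=0$ for $0<|t|\le T$. For large $T$, the Fourier series of $r_X$ is positive. In item 4, let $r_X(t)=(1+|t|/a)^{-\beta}$ with $a^\beta=Cc/\kappa$, which is an autocovariance by P\'olya's criterion.
\end{proof}

Given an $F$-model, let $U$ be the shift operator on the square integrable functionals of $X$. Let $\mathcal H$ be the first Wiener chaos, i.e.\ the closed linear span of the coordinates of $X$, and let $Z^{(1)}$ be the projection of $Z_0$ onto $\mathcal H$. The spectral measure of $Z$ splits as
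$$
\sigma_Z=\sigma_1+\sigma_2,
$$
where $\sigma_1$ and $\sigma_2$ are the spectral measures of $Z^{(1)}$ and $Z_0-Z^{(1)}$ under $U$.

\begin{lma}
\label{lma:chaos}
We have $\sigma_1(\T)\le\kappa(F)$, and equality implies $Z_0=Q(Z^{(1)}/\sqrt{\kappa(F)})$. Moreover, $\sigma_2\ll\mu*\nu$ for some continuous probability measures $\mu$ and $\nu$.
\end{lma}
\begin{proof}
If $v=\sigma_1(\T)>0$, then $\xi=Z^{(1)}/\sqrt v$ is standard normal and $\E[\xi Z_0]=\sqrt v$. Thus the first claim is the Hoeffding--Fr\'echet bound. Let $\mu$ be a probability measure of maximal spectral type for $U$ on $\mathcal H$. It is continuous, since an eigenvector would be a complex Gaussian variable with an invariant, non-constant modulus. The $k$th chaos is the $k$th symmetric tensor power of $\mathcal H$ \cite[Chapter 4]{janson}, so its spectral measures are absolutely continuous with respect to $\mu^{*k}$. We may therefore take $\nu=\sum_{k\ge1}2^{-k}\mu^{*k}$.
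\end{proof}

\section{Constructing the time series}
\label{sec:constr}
The series is built by repeating pieces of a process periodically, with a random prime period $p$. This moves the spectral mass close to the fractions $a/p$. We choose the primes so that a convolution of continuous measures cannot spread its mass over these fractions in the same way. By Lemma \ref{lma:chaos}, a model will then have to produce the autocovariance from its first chaos.

Fix $\beta\in(0,\frac12)$, put $\theta=\beta+\frac12$, and fix an integer $D\ge5/(1-\theta)$. For an integer $N$ let $\delta=1/(20N^2)$, and for a prime $p\in[N,2N]$ let
$$
E_p=\{x\in\T:\ \|x-a/p\|\le\delta\text{ for some }1\le a\le p-1\}.
$$
Let $E_p^+$ be the same set with $2\delta$ in place of $\delta$. The fractions involved are at least $1/(4N^2)=5\delta$ apart, so the sets $E_p^+$ are pairwise disjoint.

\begin{dfn}
A set $P$ of primes in $[N,2N]$ is \emph{$s$-generic} if, for all $x_1,\dots,x_s,y_1,\dots,y_s\in\T$, at most $Ds$ of the sets $E_p$, $p\in P$, contain a point of the form $x_a+y_b$.
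\end{dfn}

\begin{lma}
\label{lma:generic}
Fix $s\ge1$. For all large $N$ and all integers $1\le m\le N^\theta$, there is an $s$-generic set with $m$ elements.
\end{lma}
\begin{proof}
For large $N$, there are at least $N/(3\log N)$ primes in $[N,2N]$. Let $P$ be a uniformly chosen set of $m$ of them. Round each $x_a$ and $y_b$ to the nearest multiple of $\delta$. A sum that was in $E_p$ is then in $E_p^+$. There are $(20N^2)^{2s}$ rounded configurations, and the sums of each one meet at most $s^2$ of the sets $E_p^+$. Hence the probability that $P$ is not $s$-generic is at most
$$
(20N^2)^{2s}\big(3s^2N^{\theta-1}\log N\big)^{Ds}.
$$
This tends to zero because $D(1-\theta)\ge5$.
\end{proof}

\begin{lma}
\label{lma:conv}
Let $P$ be $s$-generic with $m$ elements, and let $\mu,\nu$ be probability measures on $\T$. Put $\omega_\mu=(\mu\otimes\mu)\{\|x-x'\|\le2\delta\}$, and define $\omega_\nu$ similarly. Then there is $P'\subset P$ with $|P'|\ge m-\sqrt m$ and
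$$
\Big[(\mu*\nu)\Big(\bigcup_{p\in P'}E_p\Big)\Big]^2\le D\big(s^{-1}+sm^{-1/2}+2m^{-1/4}+\omega_\mu+\omega_\nu\big).
$$
\end{lma}
\begin{proof}
Put $\pi_p=(\mu*\nu)(E_p)$ and $P'=\{p\in P:\pi_p\le m^{-1/2}\}$. As the sets $E_p$ are disjoint, $|P\setminus P'|\le\sqrt m$. All sums below are over $P'$. Note that $\sum\pi_p^2\le m^{-1/2}$.

Let $x_1,\dots,x_s\sim\mu$ and $y_1,\dots,y_s\sim\nu$ be independent, and let $n_p$ be the number of pairs $(a,b)$ with $x_a+y_b\in E_p$. At most $Ds$ of the $n_p$ are non-zero, so $(\sum n_p)^2\le Ds\sum n_p^2$. Taking expectations gives
\begin{equation}
\label{eq:second}
s^4\Big(\sum\pi_p\Big)^2\le Ds\Big(s^2+s^3c_1+s^3c_2+s^4\sum\pi_p^2\Big).
\end{equation}
Here $c_1$ is the probability that $x_1+y_1$ and $x_1+y_2$ lie in the same $E_p$ with $p\in P'$, and $c_2$ is the corresponding probability for $x_1+y_1$ and $x_2+y_1$.

We have $c_1=\E\sum h_p$, where $h_p=\mu((E_p-y_1)\cap(E_p-y_2))$ and $\sum h_p\le1$. If $\|y_1-y_2\|>2\delta$, then $h_p>0$ forces $y_1-y_2\in E_p^+$, which holds for at most one $p$. Also, $\E h_p^2\le\E[\mu(E_p-y_1)\mu(E_p-y_2)]=\pi_p^2$. Consequently,
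$$
c_1\le\omega_\nu+\E\Big(\sum h_p^2\Big)^{1/2}\le\omega_\nu+m^{-1/4}.
$$
In the same way $c_2\le\omega_\mu+m^{-1/4}$, and the claim follows from \eqref{eq:second}.
\end{proof}

We next describe one step of the construction. Let $N\ge3$, let $P$ be a set of $m$ primes in $[N,2N]$, and let $2N\le L\le N^3$. Let $Y$ be a square integrable stationary process. Cut each edge $\{t,t+1\}$ of $\Z$ independently with probability $1/L$. For each resulting block $I$, independently, take a copy $Y^I$ of $Y$, a uniform $p_I\in P$, and a uniform $V_I\in\{0,\dots,p_I-1\}$. Set
$$
(RY)_t=Y^I_{(t+V_I)\bmod p_I},\qquad t\in I.
$$
The process $RY$ is stationary and has the same marginal as $Y$.

We call an interval $[t,t+n]$ \emph{intact} if it contains no cut and the index of $Y^I$ does not jump from $p_I-1$ to $0$ in it. This event has probability at least $1-2n/N$. Conditionally on it, the values of $RY$ on the interval have the law of $(Y_0,\dots,Y_n)$.

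\begin{lma}
\label{lma:step}
Let $\rho$ and $\rho'$ be the autocovariances of $Y$ and $RY$. Then
\begin{equation}
\label{eq:cov}
\rho'(t)=\Big(1-\frac1L\Big)^{|t|}\frac1m\sum_{p\in P}\rho_p(t),\qquad
\rho_p(t)=\sum_{u\equiv t\ (\mathrm{mod}\ p)}\rho(u)\Big(1-\frac{|u|}p\Big)_+,
\end{equation}
and, with $\|\rho\|_1=\sum_u|\rho(u)|$,
\begin{equation}
\label{eq:step}
|\rho'(t)|\le|\rho(t)|+\frac{\|\rho\|_1}{m}\Big(3+\frac{|t|}L\Big)e^{-|t|/L}.
\end{equation}
If $0\le\rho\le1$, then also
\begin{equation}
\label{eq:close}
(1-2|t|/N)\rho(t)\le\rho'(t)\le\rho(t)+2|t|/N.
\end{equation}
\end{lma}
\begin{proof}
Conditioning on the cuts, periods and phases does not change the mean. The sites $0$ and $t$ share a block with probability $(1-1/L)^{|t|}$. In that case, given the period $p$, their indices differ by $u\equiv t$ with probability $(1-|u|/p)_+$. This proves \eqref{eq:cov}.

The terms with $u=t$ contribute at most $|\rho(t)|$. In the other terms, $0<|t-u|\le|t|+L$. Hence $t-u$ is divisible by at most $\log(|t|+L)/\log N\le3+|t|/L$ primes of $P$, and \eqref{eq:step} follows. For \eqref{eq:close}, condition on whether $[0,|t|]$ is intact.
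\end{proof}

We now iterate. Fix a positive non-increasing function $\eps$ on $[0,\infty)$ that tends to zero. Let $Y^0$ be the process that is constant on blocks obtained by cutting with probability $1/2$, the values on different blocks being independent with law $F$. Its autocovariance is $r_0(t)=2^{-|t|}$. Put $N_0=L_0=2$. For $j\ge1$ set
$$
L_j=jN_j^2,\qquad m_j=\big\lceil4^jL_{j-1}N_j^{2\beta}\big\rceil,
$$
where the integer $N_j\ge N_{j-1}^6$ is so large that
\begin{equation}
\label{eq:param}
\frac{L_{j-1}m_j}{N_j}\le\frac1j,\qquad \eps(N_j/2)\,m_jN_j^{-2\beta}\le\frac1j,
\end{equation}
and that $[N_j,2N_j]$ contains a $j$-generic set $P_j$ with $m_j$ elements. This is possible by Lemma \ref{lma:generic}, since $2\beta<\theta<1$.

Let $Y^j=RY^{j-1}$ with parameters $P_j$ and $L_j$, and let $r_j$ be its autocovariance. We call this the \emph{mixing construction}. In the \emph{rigid construction} we proceed in the same way, except that for odd $j$ the set $P_j$ is replaced by a single prime $p_j\in[N_j,2N_j]$. In both cases, \eqref{eq:cov} shows that $r_j$ does not depend on $F$ and that
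\begin{equation}
\label{eq:l1}
0<r_j(t)\le(1-1/L_j)^{|t|},\qquad\|r_j\|_1\le2L_j.
\end{equation}

\begin{pro}
\label{pro:limit}
In both constructions, $Y^j$ converges in law to a weakly mixing process $y$ with marginal $F$. Its autocovariance $r$ is positive, does not depend on $F$, and satisfies
\begin{equation}
\label{eq:tail}
|r(t)-r_j(t)|\le4|t|/N_{j+1}.
\end{equation}
In the mixing construction, $y$ is mixing and $r(t)=o(t^{-\beta})$. In the rigid construction, $r(p_j)\to1$ along odd $j$.
\end{pro}
\begin{proof}
The laws of $Y^j$ and $Y^{j-1}$ on $[0,n]$ are within $2n/N_j$ in total variation. Hence the finite-dimensional laws converge in total variation, and the limit $y$ is stationary with marginal $F$. As the marginals are fixed, uniform integrability gives $r_j\to r$. Now \eqref{eq:close} and \eqref{eq:l1} give $r>0$ and \eqref{eq:tail}. In the rigid construction, $r_j(p_j)=(1-1/L_j)^{p_j}\to1$, and so $r(p_j)\to1$.

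Let $g:\R^{n+1}\to[-1,1]$ be measurable, and put $G^j_t=g(Y^j_t,\dots,Y^j_{t+n})$. Let $c_j$ be the autocovariance of $G^j$, and let $c=\lim c_j$ be the corresponding autocovariance for $y$. The cuts between two disjoint windows do not affect the law of either window, and one such cut makes the windows independent. Therefore
$$
|c_j(t)|\le(1-1/L_j)^{|t|-n}\quad(|t|\ge n),\qquad\|c_j\|_1\le2n+2L_j.
$$
Since $L_j\le N_j^3$ and $|c(t)-c_j(t)|=O((|t|+n)/N_j^6)$, we get $c(N_j^4+u)\to0$ for each $u$. Thus the shifts by $N_j^4$ tend weakly to zero on centred functionals of $y$, and $y$ is weakly mixing.

Consider now the mixing construction. By \eqref{eq:step} and \eqref{eq:l1}, there is an absolute constant $K$ such that, for all $t\ge1$,
$$
t^\beta r_j(t)-t^\beta r_{j-1}(t)\le KL_{j-1}L_j^\beta/m_j\le Kj4^{-j}.
$$
Each $r_j$ decays exponentially, so $\limsup_t t^\beta r(t)\le K\sum_{i>j}i4^{-i}$ for every $j$. Hence $r(t)=o(t^{-\beta})$.

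Finally, form $RG^{j-1}$ with the same cuts, periods, phases and copies as $Y^j$. It agrees with $G^j$ at time $t$ whenever $[t,t+n]$ is intact. Applying \eqref{eq:step} to $G^{j-1}$, we obtain
$$
|c_j(t)|\le|c_{j-1}(t)|+6(n+L_{j-1})/m_j+16n/N_j.
$$
The increments are summable in $j$ and do not depend on $t$. As above, $c(t)\to0$. This holds for all $n$ and $g$, so $y$ is mixing.
\end{proof}

\begin{rem}
Each $Y^j$ assigns independent values to the classes of a random partition of $\Z$, as in the divide and color models of Steif and Tykesson \cite{ste-tyk}. Random cyclic shifts of words are also used in \cite{prikhodko}. Averaging over primes to obtain Fourier decay, and the test functions used below, go back to Kaufman \cite{kaufman}.
\end{rem}

\section{On attainable autocovariances}
\label{sec:attain}
Let $r$ come from either construction, and let $\sigma$ be its spectral measure. By weak mixing, $\sigma$ is continuous. In the next two statements $j\to\infty$ through even values, so that $P_j$ is $j$-generic. We often write $N,L,m,P$ for $N_j,L_j,m_j,P_j$.

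Put $\eta=1/(20N)$ and
$$
\psi(x)=(1-\|x\|/\eta)_+=\sum_kw_ke(kx).
$$
Here $w_0=\eta$ and $w_k=\sin^2(\pi k\eta)/(\pi^2k^2\eta)$ for $k\ne0$. Hence, for integers $K\geq1$,
\begin{equation}
\label{eq:w}
0\le w_k\le\eta,\qquad\sum_kw_k=1,\qquad\sum_{|k|>K}w_k\le5N/K.
\end{equation}
The following lemma says that the primes of $P$ carry equal shares of $\sigma$.

\begin{lma}
\label{lma:test}
For each fixed $u\in\Z$, uniformly in $p\in P_j$,
$$
m\int\psi(px)e(ux)\,\d\sigma(x)=m\sum_kw_k\,r(kp+u)\longrightarrow r(u).
$$
\end{lma}
\begin{proof}
By \eqref{eq:tail}, and by \eqref{eq:w} with $K=N^3$, replacing $r$ with $r_j$ changes the sum by $O(N^{-2})=o(1/m)$. With $\rho=r_{j-1}$, formula \eqref{eq:cov} gives
$$
m\sum_kw_k\,r_j(kp+u)=\sum_{q\in P}\sum_kw_k(1-1/L)^{|kp+u|}\rho_q(kp+u).
$$
Consider first $q=p$. We have $\rho_p(kp+u)=\rho_p(u)$, which is within $|u|/N$ of $r_{j-1}(u)$. Also, $\sum_kw_k(1-1/L)^{|kp+u|}\to1$, by $L=jN^2$ and \eqref{eq:w} with $K=\lceil\sqrt j\rceil N$. Thus this term tends to $r(u)$.

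Let $q\ne p$. Since $\psi$ vanishes at the non-zero multiples of $1/q$ in $\T$, the $w_k$ sum to $1/q$ over each residue class modulo $q$. As $k\mapsto kp+u$ permutes these classes, the term is at most
$$
\frac1q\sum_{v=0}^{q-1}\rho_q(v)\le\frac{\|\rho\|_1}{q}\le\frac{2L_{j-1}}N.
$$
These terms are non-negative, and by \eqref{eq:param} their total is at most $2/j$.
\end{proof}

All terms of the sum in Lemma \ref{lma:test} are non-negative. A small relative error in $r$ therefore causes only a small error in the sum. This is what allows us to treat asymptotic matching.

\begin{pro}
\label{pro:key}
Let $Z$ be an $F$-model, let $C\in\R$, and let $\rho$ be any autocovariance function, possibly zero. Assume that, as $t\to\infty$,
\begin{equation}
\label{eq:hyp}
r_Z(t)=Cr(t)+\rho(t)+o(r(t))+O(\eps(t)t^{-\beta}).
\end{equation}
Then $\sigma_1\ge C\sigma$, and in particular $C\le\kappa(F)$. If $\rho=0$, then also $C\ge0$.
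\end{pro}
\begin{proof}
Take $\mu,\nu$ from Lemma \ref{lma:chaos} and $P_j'\subset P_j$ from Lemma \ref{lma:conv}, and put $A_j=\bigcup_{p\in P_j'}E_p$. We have $s=j$ and $m_j\ge4^j$, and $\mu,\nu$ are continuous. Hence $(\mu*\nu)(A_j)\to0$, and so $\sigma_2(A_j)\to0$.

Let $\phi_j(x)=\sum_{p\in P_j'}\psi(px)$. Since $\eta/p\le\delta$, we have $0\le\phi_j\le1_{A_j}+m1_{\{\|x\|\le\delta\}}$. Fix a non-negative trigonometric polynomial $g(x)=\sum_ug_ue(ux)$ with $g(0)=0$. As $g(x)=O(\|x\|)$ and $m\delta\to0$, we have $g\phi_j\le g1_{A_j}+o(1)$ uniformly. Consequently,
\begin{equation}
\label{eq:upper}
\limsup_j\int g\phi_j\,\d\sigma_Z\le\int g\,\d\sigma_1.
\end{equation}

Let $\lambda$ be the spectral measure of $\rho$, and put $\Delta=r_Z-Cr-\rho$. Then
\begin{equation}
\label{eq:split}
\int g\phi_j\,\d\sigma_Z=C\int g\phi_j\,\d\sigma+\int g\phi_j\,\d\lambda+\sum_ug_u\sum_{p\in P_j'}\sum_kw_k\Delta(kp+u).
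\end{equation}
By Lemma \ref{lma:test} and $|P_j'|/m\to1$, the first term on the right tends to $C\int g\,\d\sigma$. The second is non-negative.

We claim that the third tends to zero. Fix $u$. The terms with $k=0$ contribute $O(m\eta)=o(1)$. For $k\ne0$ and large $j$, we have $|kp+u|\ge|k|N/2$. The error $o(r)$ in \eqref{eq:hyp} thus contributes
$$
o(1)\sum_{p\in P_j}\sum_kw_k\,r(kp+u)=o(1),
$$
again by Lemma \ref{lma:test}. Splitting the sum at $|k|=N$ and using \eqref{eq:w}, we get $\sum_{k\ne0}w_k|k|^{-\beta}=O(N^{-\beta})$. Hence the last error in \eqref{eq:hyp} contributes $O(\eps(N/2)mN^{-2\beta})$, which tends to zero by \eqref{eq:param}.

It follows that $\int g\,\d\sigma_1\ge C\int g\,\d\sigma$. We may take $g$ to be $1-\cos2\pi x$ times any non-negative trigonometric polynomial. Fej\'er's theorem then gives $\sigma_1\ge C\sigma$ on $\T\setminus\{0\}$, and $\sigma(\{0\})=0$. The bound $C\le\kappa(F)$ follows from Lemma \ref{lma:chaos}. If $\rho=0$, the non-negative quantity \eqref{eq:split} tends to $C\int g\,\d\sigma$, so $C\ge0$.
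\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Let $0<\beta<\frac12$. There is an autocovariance $r$ with $0<r(t)=o(t^{-\beta})$ such that the following hold for every distribution $F$ with mean $0$ and variance $1$.
\begin{enumerate}
\item Some mixing process has marginal $F$ and autocovariance $r$.
\item The set of attainable constants for $(F,r)$ is $[0,\kappa(F)]$. In particular, $1$ is attainable only if $F$ is normal.
\item If an $F$-model $Z$ attains $\kappa(F)$, then $Z_t=F^{-1}(\Phi(\xi_t))$ almost surely, where $(\xi_t)$ is a real centred Gaussian process with autocovariance $r$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the mixing construction with any $\eps$. Items 1 and 2 follow from Propositions \ref{pro:limit}, \ref{pro:positive} and \ref{pro:key}. In item 3, we have $\sigma_1\ge\kappa(F)\sigma$ and $\sigma_1(\T)\le\kappa(F)$. Hence $\sigma_1=\kappa(F)\sigma$, and Lemma \ref{lma:chaos} gives the claim with $\xi_t=U^tZ^{(1)}/\sqrt{\kappa(F)}$.
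\end{proof}

For the long-range dependent series of \cite{vi}, the constant $1$ is attainable by Proposition \ref{pro:positive}. For $H>\frac34$ and non-normal marginals, the error $o(1)$ in that statement cannot be replaced by any rate.

\begin{thm}
\label{thm:long}
Let $F\ne\Phi$, let $H\in(\frac34,1)$, and let $\eps(t)>0$ tend to zero. There is a mixing process $z$ with marginal $F$ and $t^{2-2H}r_z(t)\to c\in(0,\infty)$ such that every $F$-model $Z$ satisfies
$$
\limsup_{t\to\infty}\frac1{\eps(t)}\left|\frac{r_Z(t)}{r_z(t)}-1\right|=\infty.
$$
\end{thm}
\begin{proof}
By enlarging $\eps$, we may assume that it is non-increasing. Let $y$ come from the mixing construction with this $\eps$ and $\beta=2-2H$. Let $y'_t=Q(X_t)$, where $X$ is Gaussian with $r_X(t)=(1+|t|)^{-\beta}$. Let $(b_t)$ be i.i.d.\ Bernoulli variables with mean $q$, where $\kappa(F)<q^2<1$. Take these three processes to be independent, and set
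$$
z_t=b_ty_t+(1-b_t)y_t'.
$$
Then $z$ is mixing, has marginal $F$, and $r_z(t)=q^2r(t)+(1-q)^2r_{y'}(t)$ for $t\ne0$. Hence $t^\beta r_z(t)\to(1-q)^2\kappa(F)$. If the upper limit were finite, \eqref{eq:hyp} would hold with $C=q^2$ and $\rho=(1-q)^2r_{y'}$. Proposition \ref{pro:key} would give $q^2\le\kappa(F)$, a contradiction.
\end{proof}

The following example shows that Theorem \ref{thm:main} is false for $\beta>\frac12$, and that Theorem \ref{thm:long} is false for $H<\frac34$. Indeed, in both ranges the autocovariance is square summable, so it has a spectral density.

\begin{exa}
\label{exa:sharp}
Let $F_*$ be the law of $(\xi_1\xi_2+\xi_3)/\sqrt2$ for independent standard normal $\xi_i$. Its fourth moment is $9/2$, so it is not normal. We show that every even probability density $h_0$ on $\T$ is the spectral density of an $F_*$-model. Put $x_0=\frac12$ and
$$
h_n(x)=\min\{h_{n-1}(x),\,h_{n-1}(x-x_n),\,h_{n-1}(x+x_n)\},
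$$
where $0<x_n<x_{n-1}/3$ is so small that $\int(h_{n-1}-h_n)\le2^{-n-1}$. The functions $h_n$ decrease to a function with integral at least $\frac12$. Let $h$ be the multiple of this limit with integral $\frac12$.

Let $\alpha$ be the law of $\sum_{n\ge1}\pm x_n$ with independent fair signs, which is a continuous measure. From $\frac12[h_n(x-x_n)+h_n(x+x_n)]\le h_{n-1}(x)$ we get $\alpha*h\le h_0$. Take independent Gaussian processes $A,B,W$ with spectral measures $\alpha$, $h\,\d x$ and $(h_0-\alpha*h)\,\d x$. Then $A_tB_t+W_t$ is an $F_*$-model with spectral density $h_0$.
\end{exa}

We turn to autocovariances that need not tend to zero.

\begin{thm}
\label{thm:convex}
There is a positive autocovariance $r$ such that, for every distribution $F$ with mean $0$ and variance $1$, some weakly mixing process has marginal $F$ and autocovariance $r$, and the set of attainable constants for $(F,r)$ is $[0,\gamma(F)]$. In particular, if $F$ is bounded from above or from below, no non-zero constant is attainable.
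\end{thm}
\begin{proof}
Use the rigid construction. By Propositions \ref{pro:positive}, \ref{pro:limit} and \ref{pro:key}, it remains to prove $C\le\gamma(F)$ for a model $Z$ that attains $C>0$.

Put $\tau=\sigma_Z-C\sigma$. By Proposition \ref{pro:key}, $\tau\ge\sigma_2\ge0$. The Fourier coefficients of $\tau$ tend to zero. Approximating densities by trigonometric polynomials, we see that the same holds for every finite measure that is absolutely continuous with respect to $\tau$. On the other hand, $r(p_j)\to1$ means that $e(p_jx)\to1$ in $L^2(\sigma)$. Applying both facts to the minimum of $\sigma$ and $\tau$, we get $\sigma\perp\tau$.

Choose a symmetric Borel set $A$ with $\sigma(A)=1$ and $\tau(A)=0$, and let $G=1_A(U)Z_0$ be the corresponding spectral projection of $Z_0$. The variables $G$ and $Z_0-G$ are real, with spectral measures $C\sigma$ and $\tau$. As $\sigma_2(A)=0$, we have $G\in\mathcal H$, so $G\sim N(0,C)$. Moreover, $U^{p_j}G\to G$ in $L^2$, while $U^{p_j}(Z_0-G)\to0$ weakly. Thus, for bounded Lipschitz $g$,
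$$
\E[(Z_0-G)g(G)]=\E\big[U^{p_j}(Z_0-G)\;g(U^{p_j}G)\big]\longrightarrow0.
$$
The left side does not depend on $j$. Hence $\E[Z_0\mid G]=G$, and Jensen's inequality gives $C\le\gamma(F)$.
\end{proof}

\begin{rem}
\label{rem:ergodic}
The exact constants depend on the ergodicity of $X$. If $F$ is a scale mixture of centred normal laws, then a Gaussian process multiplied by a random constant matches any $r$, as noted in \cite{dev-let}. For the constant $1$ in Theorem \ref{thm:main}, these are the only exceptions.

To see this, let $X$ be any stationary Gaussian process. Split $\mathcal H$ into its discrete and continuous spectral parts $\mathcal H_d$ and $\mathcal H_c$, which are independent, and let $\mathcal A$ be the $\sigma$-algebra generated by $\mathcal H_d$. The space $L^2(\mathcal A)$ has discrete spectrum. The spectral type of $L^2(\mathcal A)$ tensored with the chaoses of $\mathcal H_c$ of order at least two is again dominated by a convolution of two continuous measures. Hence the proof of Proposition \ref{pro:key} shows that the projection of $Z_0$ onto $L^2(\mathcal A)\otimes\mathcal H_c$ has spectral measure at least $C\sigma$. The elements of this space are centred normal given $\mathcal A$, and for $C=1$ the variable $Z_0$ is one of them.

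The variable $G$ in the proof of Theorem \ref{thm:convex} lies in the same space, and so it is unbounded on both sides. Thus the last assertion of that theorem holds without ergodicity.
\end{rem}

The models of \cite{vi} are scalar. For them, the summability assumption in item 3 of Proposition \ref{pro:positive} cannot be replaced by any non-summable monotone bound.

\begin{thm}
\label{thm:scalar}
Let $b(1)\ge b(2)\ge\dots>0$ and $\sum_tb(t)=\infty$. There is a two-sided linear process with i.i.d.\ innovations, unit variance and a non-normal marginal, whose autocovariance $r$ satisfies $|r(t)|\le b(t)$ for $t\ge1$ and has the following property. For every $F$, no scalar $F$-model attains a constant $C>\kappa(F)$ for $r$.
\end{thm}
\begin{proof}
By Cauchy's condensation test, $\min\{b(t),1/t\}$ is not summable, so we may assume $b(t)\le1/t$. We use a Riesz product. Put $h_0=1$ and $M_1=1$. Given $M_j$, choose a finitely supported symmetric probability distribution $v_j$ on $\Z\setminus\{0\}$ with $v_j(k)\le b(2|k|M_j)$. This is possible as $\sum_kb(2kM_j)=\infty$. Set
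$$
h_j(x)=h_{j-1}(x)\Big(1-\sum_kv_j(k)e(kM_jx)\Big),\qquad K_j=j\max\operatorname{supp}v_j,
$$
and choose an integer $M_{j+1}>2(\deg h_j+K_jM_j)$.

Each $h_j$ is an even probability density. Its new Fourier coefficients lie at $t=kM_j+u$ with $k\ne0$ and $|u|<M_j/2$, and their modulus is at most $v_j(k)\le b(|t|)$. The coefficients therefore stabilise to an autocovariance $r$ with $|r(t)|\le b(t)$ and
$$
r(kM_j)=-v_j(k),\qquad0<|k|\le K_j.
$$
As $r$ is square summable, it has a spectral density $h$. Let $(a_n)$ be the Fourier coefficients of $\sqrt h$, and let $(\zeta_n)$ be independent fair signs. The linear process $\sum_na_n\zeta_{t-n}$ has autocovariance $r$ and fourth cumulant $-2\sum_na_n^4\ne0$.

Suppose that a scalar model attains $C>\kappa'>\kappa=\kappa(F)$, and normalise $r_X(0)=1$. The Hermite expansion gives $r_Z=\Psi(r_X)$, where $\Psi(u)=\sum_{n\ge1}c_nu^n$ with $c_n\ge0$, $\sum_nc_n=1$ and $c_1\le\kappa$. If $\Psi(u)=-x\le0$, then $u\le0$ and $x\le\kappa|u|+u^2$. For $x\le\kappa'(\kappa'-\kappa)$, this implies $u\le-x/\kappa'$. Since $\max_kv_j(k)\to0$, we get
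$$
r_X(kM_j)\le-(C+o(1))\,v_j(k)/\kappa'
$$
uniformly in $0<|k|\le K_j$. As $r_X$ is positive semidefinite,
$$
0\le\sum_{|k|\le K_j}\Big(1-\frac{|k|}{K_j}\Big)r_X(kM_j)\le1-\Big(1-\frac1j\Big)\frac{C+o(1)}{\kappa'}.
$$
This is impossible for large $j$.
\end{proof}

\section{Discussion}
\label{sec:disc}
The results above locate the limits of the approach of \cite{vi}. For summable and for power law autocovariances, a scalar model reproduces the marginal and the asymptotic autocovariance with constant one. For general mixing series, models driven by an ergodic Gaussian process can be guaranteed to reproduce only the fraction $\kappa(F)$ of the autocovariance, and for weakly mixing series only the fraction $\gamma(F)$. Theorem \ref{thm:main} also supports the choice of the quantile transform in \cite{vi}. In the worst mixing case it is the unique optimum, and neither another function nor further Gaussian coordinates help.

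The loss is caused by the model class, since the autocovariances of Section \ref{sec:constr} are compatible with every marginal. This separates them from those of Foia\c s and Str\u atil\u a \cite{foi-str}, which force every ergodic process that has them to be Gaussian. Compared with what follows from \cite{ageev,lpr,ryzhikov}, the new features are the stability under relative errors, the resulting sharp constants, and polynomial decay up to the critical exponent.

We have not treated the endpoints $\beta=\frac12$ and $H=\frac34$. Also, Example \ref{exa:sharp} concerns one marginal. For a fixed marginal such as the fair sign, we do not know the fastest decay of $r$ at which the bound $\kappa(F)$ persists for all models of finite dimension.

\end{document}
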